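\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,upgreek}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\ROA}{\mathcal{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\nxt}{succ}
\DeclareMathOperator*{\argmax}{argmax}

\title{Noisy Value Functions Are Stability Certificates:\\
Safe Model-based Reinforcement Learning with Global Optimality}
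\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning with stability guarantees usually certifies each policy with a Lyapunov function. The guarantee is then only as good as that function, and it does not say how far the policy is from optimal. We give a certificate without these limitations. For control-affine systems with quadratic action cost, we prove that a value function computed with noise on the actions certifies its greedy policy on the \emph{noise-free} system. The policy reaches the goal from almost every state, and the volume on which its cost exceeds the noisy value decays exponentially in the excess. The certificate is a single linear inequality. It follows that path integral control, at a fixed positive temperature, stabilizes almost every state that can be stabilized at all. For unknown dynamics with a Gaussian process model, we obtain an algorithm that needs no Lyapunov function, updates a differentiable policy by linear programming, and measures only inside the true region of attraction of its current policy. It approaches both the largest possible region of attraction and the globally optimal cost. The exceptional null set cannot be avoided: on an inverted pendulum, locally Lipschitz policies that are stable from every low-energy state are suboptimal by an unbounded factor.
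\end{abstract}

\section{Introduction}

A controller that learns on a physical system has to keep that system stable while it learns. Berkenkamp, Turchetta, Schoellig and Krause~\cite{berkenkamp17} showed how to do this in reinforcement learning (RL). They check a Lyapunov condition against a statistical model, collect data inside the certified region of attraction, and use the better model to enlarge that region. Their exploration guarantee is relative to a Lyapunov function supplied by the user. It concerns a policy update that is intractable in general, and it does not bound the control cost. This leaves the main question open. Can a learner that only deploys certified, continuous policies become as good as the best controller for the true system?

Consider a pendulum with a weak motor. The cheap way to raise it is to swing it back and forth. We show that no locally Lipschitz policy can do this if it must succeed from every low-energy state. So the answer is negative for Lyapunov certificates, however they are chosen. The obstruction concerns only a set of states of volume zero, which a randomly drawn initial state avoids with probability one.

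In this paper, we show that the answer is positive once such a set is given up, and that the certificate needed is an object that RL already computes. Policies are commonly trained with exploration noise and deployed without it. This looks unsafe, since the noise may be what frees the system from a spurious attractor. We prove that it cannot happen for the greedy policy. Wherever the noisy value fails to decrease along the noise-free closed loop, that closed loop expands volume by a corresponding amount.

\paragraph{Related work}
Safe learning of regions of attraction with Gaussian processes (GPs) was introduced in~\cite{berkenkamp16} for a fixed policy and extended to policy updates in~\cite{berkenkamp17}. The Lyapunov function can also be learned~\cite{richards18}. More recent methods are near-optimal among the policies that can be reached from an initial safe set of policies~\cite{as25,prajapat25}, or converge to an equilibrium between a feasible zone and a model~\cite{yang26}. Unlike~\cite{as25,prajapat25}, we keep the assumption of~\cite{berkenkamp16,berkenkamp17} that any certified state can be measured. Under it, we compete with all controllers. Grid abstractions~\cite{hashimoto22} and libraries of funnels~\cite{tedrake10} give switching controllers. Our algorithm borrows the grid and the funnels from these works.

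Certificates for convergence from \emph{almost every} state are due to Rantzer~\cite{rantzer01}. His density functions make controller synthesis convex~\cite{prajna04} and have been used for discounted optimal control of known polynomial systems~\cite{korda16}. Our proof uses his transport argument. For known dynamics, smooth feedbacks have been obtained from nonsmooth control Lyapunov functions~\cite{rifford05}. They have also been obtained by regularizing the value function, with $L^p$ error bounds under a Lyapunov-type hypothesis~\cite{kunisch23}. Time reversal of a noising process yields time-varying feedbacks that steer to a target set~\cite{elamvazhuthi25}.

The logarithmic transformation that makes the \emph{noisy} control problem linear is due to Fleming~\cite{fleming78} and underlies path integral control~\cite{kappen05,todorov09}. It gives Lyapunov functions for the noisy system~\cite{leong16}. For the noise-free integrator $\dot x=u$, harmonic potentials~\cite{connolly90} exploit the related fact that solutions of Laplace's equation have no spurious extrema. Recent closed-loop analyses of sampled path integral control quantify temperature and sampling as sources of error~\cite{yoon26,lei26}. In~\cite{yoon26}, stability is inherited from a deterministic controller that is assumed to be certified. We treat the exact continuous-time policy and need no such controller outside the initial safe set.

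\paragraph{Our contributions}
We prove that noisy value functions certify the stability and the cost of their greedy policies on the noise-free system (Theorem~\ref{thm:cert}). We show that this certificate loses nothing, since the path integral policy attains the largest possible region of attraction up to a null set (Theorem~\ref{thm:path}). We then give a safe learning algorithm that competes with every robust controller for the true system (Theorem~\ref{thm:learn}). To our knowledge, it is the first safe learning algorithm with continuous certified policies and a global optimality guarantee for general nonlinear dynamics. Finally, we show that no such guarantee is possible without the null set (Theorem~\ref{thm:pend}).

\section{Background and Assumptions}
\label{sec:background}

As in~\cite{berkenkamp16}, we work in continuous time. The system is deterministic,
\begin{equation}
  \dot x = F(x,u) = f(x) + G(x)u, \qquad x\in\R^d,\ u\in\R^p,
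  \label{eq:system}
\end{equation}
with unknown drift $f$ and known input matrix $G$. The state has to remain in an open set $\X\subseteq\R^d$. The running cost is $r(x,u)=q(x)+\frac12|u|^2$. Saturated inputs, and an unknown nonlinear dependence on the input, are reduced to this form in Sec.~\ref{sec:practical}. Norms are Euclidean, $B(x,R)$ is a closed ball, and $|A|$ is the volume of a set $A$.

\paragraph{Model assumptions}
We make no assumption about controllability or about the smoothness of the optimal cost.

\begin{assumption}[regularity]
\label{as:reg}
The functions $f$, $G$ and $q$ are $C^1$ on $\R^d$, and $q\ge1$. A known constant $L\ge1$ bounds $|f(0)|$, $\sup\|G\|$, and the Lipschitz constants of $f$ and $G$.
\end{assumption}

This assumption holds throughout. The next one is used only for learning.

\begin{assumption}[statistical model]
\label{as:gp}
For a known prior model $f_0$, each coordinate of $f-f_0$ has norm at most $B_f$ in the reproducing kernel Hilbert space of a continuous kernel $k$ on $\X$ with $k(x,x)\le1$. A measurement at $x$ returns $f(x)$ plus noise whose coordinates are conditionally $\sigma$-sub-Gaussian.
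\end{assumption}

Let $\mu_n$ and $\sigma_n$ be the GP posterior mean and standard deviation after $n$ measurements, computed with prior mean $f_0$ and unit noise variance. Let $\gamma_n$ be the supremum of $\frac12\log\det(I+\mathbf K)$ over kernel matrices $\mathbf K$ of $n$ points~\cite{srinivas12}. For a confidence level $\delta\in(0,1)$, set
$\beta_n=\sqrt d\,\big(B_f+\sigma\sqrt{2\gamma_n+2\log(d/\delta)}\big)$.

\paragraph{Initial safe policy}
We are given a bounded open neighborhood $\Sa\subseteq\X$ of the goal, which is the origin. A known local controller makes the origin asymptotically stable and drives every state in the closure of $\Sa$ to it within $\X$. All policies hand over to this controller when they enter $\Sa$. Costs are counted until then, so $q\ge1$ only normalizes a cost that is bounded away from zero outside $\Sa$.

A \emph{policy} $\pi$ is a locally Lipschitz map from an open subset of $\X$ to $\R^p$. Its \emph{region of attraction} $\ROA_\pi$ consists of $\Sa$ and the states whose closed-loop trajectory enters $\Sa$ before it leaves the domain of $\pi$. This set is open. We write $J_\pi(x)$ for the integral of $r$ up to the entrance time, with $J_\pi=\infty$ outside $\ROA_\pi$.

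Let $\Nc$ be the set of states that some bounded measurable control steers into $\Sa$ within $\X$, and let $J^*$ be the infimum of the cost of doing so. Then $\ROA_\pi\subseteq\Nc$ and $J_\pi\ge J^*$ for every policy. A distribution $P_0$ of initial states is \emph{admissible} if it has a bounded density and compact support in $\Nc$.

\paragraph{Noisy value functions}
Fix a temperature $\nu\in(0,1]$ and write $\Delta_Gv=\dv(GG^\T\nabla v)$. For constant $G$, the operator $\nu\Delta_G+F\cdot\nabla$ generates the process obtained by adding white noise of intensity $2\nu$ to the action. The same holds for general $G$ with columns $G_j$, if the noise is read in the Stratonovich sense and the $j$th action is shifted by $\nu\dv G_j$. The noise is part of the model only and is never applied to the real system.

Set $\kappa=1+2(d+1)L$. If $v$ is a $C^2$ value function of any policy for the noisy system with running cost $r+\nu\kappa$, then Bellman's equation implies
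\begin{equation}
  \min_u\big\{r(x,u)+\nu\kappa+\nabla v(x)\cdot F(x,u)\big\}+\nu\Delta_Gv(x)\le0 .
  \label{eq:bellman}
\end{equation}
The minimizer is the greedy action $-G^\T\nabla v$. With $\psi=e^{-v/(2\nu)}$, inequality~\eqref{eq:bellman} is equivalent to $\Lc\psi\ge0$ for the linear operator
\begin{equation}
  \Lc\psi=\nu\Delta_G\psi+f\cdot\nabla\psi-\frac{q+\nu\kappa}{2\nu}\,\psi .
  \label{eq:operator}
\end{equation}

\section{Theory}
\label{sec:theory}

We first show that~\eqref{eq:bellman} certifies a region of attraction for the noise-free system. We then show that the best certificate is as good as the best controller. Lastly, we learn a certificate safely from data. All proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Region of attraction}
We impose~\eqref{eq:bellman} outside $\Sa$ and allow a bounded violation inside.

\begin{definition}
A \emph{certificate} is a bounded $C^2$ function $\psi\colon\R^d\to[0,\infty)$ that vanishes outside $\X$ and satisfies
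\begin{equation}
  \Lc\psi\ge-\one_\Sa \quad\text{on }\R^d .
  \label{eq:cert}
\end{equation}
Its \emph{region} is $\Omega=\{\psi>0\}$. On $\Omega$, its \emph{value} is $v=-2\nu\log\psi$ and its \emph{policy} is $\pi=-G^\T\nabla v$.
\end{definition}

\begin{theorem}
\label{thm:cert}
For every certificate, the cost of its policy on the noise-free system~\eqref{eq:system} satisfies
\begin{equation}
  \int_\Omega\exp\Big(\frac{J_\pi(x)-v(x)}{\nu}\Big)\,dx\le4|\Sa| .
  \label{eq:main}
\end{equation}
In particular, almost every state of $\Omega$ lies in $\ROA_\pi$. For every $s\ge0$, the states in $\Omega$ with $J_\pi>v+s$ have volume at most $4|\Sa|e^{-s/\nu}$.
\end{theorem}

The value $v$ is not a Lyapunov function, because the term $\nu\Delta_Gv$ in~\eqref{eq:bellman} can be large and negative. However, the closed-loop vector field of the greedy policy has divergence $\dv f-\Delta_Gv$. The troublesome term is therefore cancelled exactly by the growth of volume along the flow. Outside $\Sa$,
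\[
  \frac{d}{dt}\Big[v(x(t))-\nu\log\det\frac{\partial x(t)}{\partial x(0)}\Big]\le-r\big(x(t),\pi(x(t))\big)-\nu .
\]
In Rantzer's terms, $e^{-v/\nu}$ is a density function. No bound on the derivatives of $v$ is needed, and the constant in~\eqref{eq:main} does not depend on the horizon.

\begin{corollary}
\label{cor:improve}
Let $\X=\R^d$. Suppose that, outside a compact subset of $\Sa$, a function $v\ge0$ is $C^2$ and satisfies~\eqref{eq:bellman}. Then its greedy policy takes almost every state of the noise-free system into $\Sa$.
\end{corollary}

The policy that was evaluated to obtain $v$ may have spurious attractors that only the noise escapes. One greedy step removes all of them.

\paragraph{Policy optimization}
Since~\eqref{eq:cert} is linear, certificates form a convex set. The average of two certificates certifies the union of their regions. Thus the joint search for a policy and its stability proof is a convex problem in one scalar function.

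For known dynamics and $\X=\R^d$, there is an explicit solution. Let $X$ be the diffusion with generator $\nu\Delta_G+f\cdot\nabla$. Let $\varsigma\le1$ be a smooth function that is positive on $\Sa$ and zero elsewhere. Define the path integral
\begin{equation}
  \psi^\nu(x)=\E_x\int_0^\infty\exp\Big(-\int_0^t\frac{q(X_s)+\nu\kappa}{2\nu}\,ds\Big)\,\varsigma(X_t)\,dt .
  \label{eq:path}
\end{equation}

\begin{theorem}
\label{thm:path}
Let $\X=\R^d$. Suppose that $f$, $G$ and $\nabla q$ are smooth, with bounded derivatives of every positive order. There is a $\nu_0>0$, depending only on the dimensions and the bounds on $f$ and $G$, such that $\psi^\nu$ is a certificate for every $\nu\le\nu_0$. Its policy $\pi^\nu$ has the following properties.
\begin{enumerate}
  \item[(i)] For every $\nu\le\nu_0$, $|\Nc\setminus\ROA_{\pi^\nu}|=0$.
  \item[(ii)] For every admissible $P_0$, $\lim_{\nu\to0}\E_{P_0}J_{\pi^\nu}=\E_{P_0}J^*$.
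\end{enumerate}
\end{theorem}

Part (i) involves no limit. One fixed temperature covers all of $\Nc$, including states that need arbitrarily long or delicate maneuvers.

\paragraph{Collecting measurements}
Now let $f$ be unknown and $\X$ be bounded. We build certificates from finitely many basis functions, each of which needs the model at one point only. Fix an accuracy $\epsilon\in(0,1]$ and a bound $\bar u\ge1$ on the actions of the controllers that we compete with. Set
\begin{equation}
  h=c_1\epsilon,\qquad R=\frac{\epsilon h}{8},\qquad \tau=\frac{\epsilon h}{100},\qquad m=8+\frac{32}{\epsilon},\qquad \nu=c_2\epsilon^3 .
  \label{eq:scales}
\end{equation}
The constants $c_1,c_2$ are fixed in Appendix~\ref{sec:explore}. They, and the constant $C$ below, depend only on $d,p,L,\bar u,q$ and $\X$.

Take a cubic lattice through the origin whose closed cells $Q_z$ have half-diagonal $\tau$. Let $\X_\tau$ be the set of its $N$ points in $\X$, and let $\Sa_\tau=\{z\in\X_\tau: B(z,R)\subseteq\Sa\}$. Let $\mathcal U_\tau\subset B(0,\bar u)$ be a $\tau$-net of that ball of minimal size. A \emph{tube} is a triple $i=(z,u,z^+)\in\X_\tau\times\mathcal U_\tau\times\X_\tau$ such that $B(z,\epsilon/2)\subseteq\X$ and the velocity $w=(z^+-z)/h$ has norm at most $\bar w=1+L(1+\bar u+\sup_{\X}|x|)$. Let $\phi(\theta)=e^{-m/\theta}$ for $\theta>0$ and $\phi(\theta)=0$ otherwise. The basis function of the tube is
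\begin{equation}
  b_i(x)=\int_0^he^{\lambda_it}\,\phi\Big(\Big(1+\frac th\Big)^2-\frac{|x-z-tw|^2}{R^2}\Big)dt,
  \qquad \lambda_i=\Big(1+\frac\epsilon4\Big)\frac{r(z,u)}{2\nu}.
  \label{eq:basis}
\end{equation}
It is supported on a funnel that widens from radius $R$ at $z$ to radius $2R$ at $z^+$. Let $\nxt(i)$ be the set of lattice points in $B(z^+,3R)$, and let $\Lambda_i=e^{\lambda_ih+2m}$.

After $n$ measurements, we may use the tubes whose velocity the model has confirmed:
\begin{equation}
  \mathcal D_n=\Big\{i:\ |\mu_j(z^+)+G(z^+)u-w|+\beta_j\sigma_j(z^+)\le\frac{\epsilon}{20}\ \text{ for some }j\le n\Big\}.
  \label{eq:confirmed}
\end{equation}
For weights $a=(a_i)$, let $\out_z(a)$ be the total weight of the tubes that start at $z$. Let $\mathcal P_n$ be the polytope of nonnegative weights that vanish outside $\mathcal D_n$ and satisfy
\begin{equation}
  \sum_{i:\,z\in\nxt(i)}\Lambda_ia_i\le\out_z(a)+\frac1N\one_{\Sa_\tau}(z)
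  \qquad\text{for all }z\in\X_\tau .
  \label{eq:lp}
\end{equation}
These constraints make $\sum_ia_ib_i$ a certificate. Algorithm~\ref{alg} alternates between optimizing over $\mathcal P_n$ and measuring at a certified state where the model is uncertain. The state is drawn at random in order to avoid the exceptional null set.

\begin{algorithm}[t]
\caption{Safe learning with noisy value certificates}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} initial safe set $\Sa$, GP prior, $\epsilon$, $\bar u$, $\delta$. Set $a^{(-1)}=0$.
\FOR{$n=0,1,\dots$}
\STATE $a^{(n)}=\frac12a^{(n-1)}+\frac1{2N}\sum_{z\in\X_\tau}\argmax_{a\in\mathcal P_n}\out_z(a)$
\STATE $\psi_n=\sum_ia^{(n)}_ib_i$, with region $\Omega_n$, value $v_n$ and policy $\pi_n$
\STATE $\mathcal Z_n=\Sa_\tau\cup\{z:\out_z(a^{(n)})>0\}$
\STATE \textbf{if} $\beta_n\sigma_n\le\epsilon/100$ on $\mathcal Z_n$ \textbf{then return} $\pi_n$
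\STATE Pick $z\in\mathcal Z_n$ with $\beta_n\sigma_n(z)>\epsilon/100$
\STATE Draw $x_{n+1}$ uniformly from $\{x\in Q_z:\beta_n\sigma_n(x)>\epsilon/100\}$, measure there, and update the GP
\ENDFOR
\end{algorithmic}
\end{algorithm}

We compare the algorithm to controllers that know $f$ and tolerate disturbances of size $\epsilon$. Call $W\colon\R^d\to[0,\infty]$ an \emph{$\epsilon$-robust cost bound} if the following holds at every $x$ with $W(x)<\infty$. We have $B(x,\epsilon)\subseteq\X$, and either $B(x,\epsilon)\subseteq\Sa$ or there is an action with $|u|\le\bar u$ and
\begin{equation}
  W(x)\ge h\,r(x,u)+\sup_{|\xi|\le\epsilon}W\big(x+h(F(x,u)+\xi)\big).
  \label{eq:baseline}
\end{equation}
Neither $W$ nor the choice of $u$ has to be continuous, and the algorithm knows neither.

\begin{theorem}
\label{thm:learn}
Let $\X$ be bounded and let Assumptions~\ref{as:reg} and~\ref{as:gp} hold. Let $n^*$ be a positive integer with $n^*\ge3\cdot10^4\,\beta_{n^*}^2\gamma_{n^*}/\epsilon^2$. Then Algorithm~\ref{alg} stops after fewer than $n^*$ measurements. With probability at least $1-\delta$, the following statements hold together.
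\begin{enumerate}
  \item[(i)] Every $\psi_n$ is a certificate for the true system, and $\Omega_n\subseteq\Omega_{n+1}$. Hence almost every state of $\Omega_n$ lies in the region of attraction of $\pi_n$ and of all later policies. Moreover, $\|D\pi_n\|\le C\epsilon^{-11}(1+v_n)^4$ on $\Omega_n$.
  \item[(ii)] Every measurement is safe: $x_{n+1}\in\ROA_{\pi_n}$.
  \item[(iii)] Let $\pi$ be the returned policy and $W$ any $\epsilon$-robust cost bound. Then almost every state with $W<\infty$ lies in $\ROA_\pi$. Outside a set of volume at most $4|\Sa|\exp(-1/(c_2\epsilon^2))$,
  \[
    J_\pi\le(1+\epsilon)W+2\epsilon .
  \]
\end{enumerate}
\end{theorem}

Such an $n^*$ exists whenever $\gamma_n=o(\sqrt n)$, for example for the squared exponential kernel~\cite{srinivas12}. In contrast to~\cite{berkenkamp17}, it has no factor that counts grid points. The derivative bound shows that the policy is only polynomially steep where its value is bounded. As $\epsilon\to0$, the baseline becomes the true optimum.

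\begin{corollary}
\label{cor:opt}
In the setting of Theorem~\ref{thm:learn}, let $P_0$ be admissible and $\eta>0$. If $\bar u$ is large enough and then $\epsilon$ is small enough, the returned policy satisfies, with probability at least $1-\delta$,
\[
  P_0(\ROA_\pi)=1\qquad\text{and}\qquad\E_{P_0}J_\pi\le\E_{P_0}J^*+\eta .
\]
\end{corollary}

\section{Practical Implementation and an Example}
\label{sec:practical}

Each policy update in Algorithm~\ref{alg} consists of $N=O(\epsilon^{-2d})$ linear programs with $O(\epsilon^{-3d-2p})$ variables. Their size is polynomial in $1/\epsilon$ but, like the verification in~\cite{berkenkamp17}, exponential in the dimension. We have not optimized the constants and report no experiments.

\paragraph{Saturated and nonlinear inputs}
Consider an unknown $C^1$ system $\dot y=\tilde f(y,a)$ whose action is confined to a bounded, open, convex set $\mathcal A$. Include the action in the state, $x=(y,a)$, and control its rate, $\dot a=gu$, with a constant $g>0$. This system has the form~\eqref{eq:system}, with known $G$ and all uncertainty in the drift. The action constraint becomes part of $\X$, any action cost becomes part of $q$, and the initial safe set is multiplied by $\mathcal A$. Every control can be approximated in $L^1$ by smooth ones with a prescribed initial value, so no recoverable state is lost. Theorem~\ref{thm:learn} therefore applies. The resulting policy is dynamic, and it pays a rate penalty $|\dot a|^2/(2g^2)$ whose weight can be chosen arbitrarily small.

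\paragraph{Certificates without a grid}
Model errors often enter through the same channel as the input, as unknown forces do in a fully actuated robot. In that case it is enough to penalize uncertainty in the cost, as is done in offline RL~\cite{yu20}, and to raise the gain.

\begin{proposition}
\label{prop:matched}
Let $f=\hat f+G\xi$ with $|\xi(x)|\le\bar\xi(x)$, and let $\alpha\in(0,1]$. Suppose that $\psi\le1$ is a certificate when $f$ and $q$ in~\eqref{eq:operator} are replaced by $\hat f$ and $q+\bar\xi^2/(2\alpha)$. Then $\frac12\psi^{1+\alpha}$ is a certificate for the true system. Its policy is $1+\alpha$ times that of $\psi$.
\end{proposition}

If the learned model and the penalized cost are as smooth as Theorem~\ref{thm:path} requires, their path integral~\eqref{eq:path} is such a $\psi$ for small $\nu$. The policy is then certified by construction, with no verification step.

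\paragraph{Inverted pendulum}
We now show that the null set in our theorems is necessary. Consider
\[
  \dot\vartheta=\omega,\qquad\dot\omega=-\sin\vartheta+gu,\qquad r=1+\tfrac12u^2,\qquad\X=(-10,10)^2,
\]
with motor strength $g\in(0,1]$. The angle is measured from the hanging position, so the goal is $(\uppi,0)$, where $\uppi=3.14\ldots$ Let $\Sa$ be the open disc of radius $\frac12$ around the goal. Let $E=\frac12\omega^2+1-\cos\vartheta$ be the energy, and let $P_0$ be uniform on $\mathcal K=\{E\le1,\ |\vartheta|\le\uppi/2\}$.

\begin{theorem}
\label{thm:pend}
Every policy with $\mathcal K\subseteq\ROA_\pi$ satisfies $J_\pi\ge(1-E)^2/(18g^2)$ on $\mathcal K$, while $g^2\,\E_{P_0}J^*\to0$ as $g\to0$. Consequently,
\[
  \inf_{\pi:\,\mathcal K\subseteq\ROA_\pi}\ \frac{\E_{P_0}J_\pi}{\E_{P_0}J^*}\longrightarrow\infty\qquad\text{as }g\to0 .
\]
\end{theorem}

The policy $gu=\sin\vartheta-(\vartheta-\uppi)-\omega$ is stable from all of $\mathcal K$. A learner that starts from it and never gives up a state, as the safety definition of~\cite{berkenkamp17} demands, is subject to this bound forever, even with a perfect model. By Corollary~\ref{cor:opt}, Algorithm~\ref{alg} is stable from almost all of $\mathcal K$ and attains a ratio arbitrarily close to one. The proof combines the classical sign obstruction to continuous feedback~\cite{sontag99} with energy pumping~\cite{astrom00}.

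\section{Conclusion}

We have shown that a value function computed with action noise certifies the stability and the cost of its greedy policy without noise. Because the certificate is linear, it can be optimized globally and learned safely, and the price is a null set of states that in general has to be paid. The results concern continuous time and assume that certified states can be measured. It remains open whether they extend to data from a single trajectory, and whether the grid can be avoided for general model errors.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Stability verification}

Fix a certificate $\psi$ and set $\rho=\psi^2$. On $\Omega$ we have $\rho=e^{-v/\nu}$ and $\pi=2\nu G^\T\nabla\psi/\psi$. Write $F_\pi=f+G\pi$ and $r_\pi=q+\frac12|\pi|^2$. Both are $C^1$ on $\Omega$.

\begin{lemma}
\label{lem:div}
On $\Omega\setminus\Sa$ we have $\dv(\rho F_\pi)\ge(1+r_\pi/\nu)\rho$. Moreover, $\int_\Omega(1+r_\pi/\nu)\rho\le4|\Sa|$.
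\end{lemma}

\begin{proof}
Define on all of $\R^d$
\[
  \Phi=\psi^2f+2\nu\psi\,GG^\T\nabla\psi,\qquad H=(1+q/\nu)\psi^2+2\nu|G^\T\nabla\psi|^2 .
\]
The field $\Phi$ is $C^1$. On $\Omega$ we have $\Phi=\rho F_\pi$ and $H=(1+r_\pi/\nu)\rho$. By~\eqref{eq:cert}, the bound $\dv f\ge-dL$ and the definition of $\kappa$,
\begin{align}
  \dv\Phi&=\psi^2\dv f+2\psi\,(f\cdot\nabla\psi+\nu\Delta_G\psi)+2\nu|G^\T\nabla\psi|^2\nonumber\\
  &\ge H+(d+2)L\psi^2-2\psi\one_\Sa .
  \label{eq:div}
\end{align}
This proves the first claim.

For the second, we show that $\int H\le2\int_\Sa\psi$. If $\psi$ has compact support, this follows by integrating~\eqref{eq:div}. In general, let $\chi=(1+|x|^2/M^2)^{-(d+1)/4}$ with $M\ge1$. Then $\chi^2$ is integrable. Since $|f|\le L(1+|x|)$,
\[
  2|\nabla\chi|\,|f|\le(d+1)L(1+1/M)\chi,\qquad|\nabla\chi|\le(d+1)\chi/M .
\]
For $\eta>0$ let $\chi_\eta=(\chi-\eta)_+$. Multiply~\eqref{eq:div} by the compactly supported $C^1$ function $\chi_\eta^2$ and integrate by parts. For $\alpha\in(0,1)$, Young's inequality gives
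\[
  |\nabla(\chi_\eta^2)\cdot\Phi|\le2\chi|\nabla\chi||f|\psi^2+\alpha\chi_\eta^2H+\frac{2\nu L^2}{\alpha}|\nabla\chi|^2\psi^2 .
\]
Move the middle term to the left and let $\eta\to0$. We obtain
\[
  (1-\alpha)\int\chi^2H+(d+2)L\int\chi^2\psi^2
  \le2\int_\Sa\psi+\Big[(d+1)L\Big(1+\frac1M\Big)+\frac{2\nu L^2(d+1)^2}{\alpha M^2}\Big]\int\chi^2\psi^2 .
\]
The last integral is finite because $\psi$ is bounded. For large $M$ the bracket is at most $(d+2)L$, so that $(1-\alpha)\int\chi^2H\le2\int_\Sa\psi$. Now let $M\to\infty$ and then $\alpha\to0$.

In particular, $\int H$ is finite. Since $H\ge\psi^2$, we get $\int H\le2\int_\Sa\psi\le2|\Sa|^{1/2}(\int H)^{1/2}$, and hence $\int H\le4|\Sa|$.
\end{proof}

For $x\in\Omega$, let $x(t)$ be the maximal solution of $\dot x=F_\pi(x)$ in $\Omega$. Let $\zeta(x)$ be the minimum of its lifetime and of $\inf\{t\ge0:x(t)\in\Sa\}$. For $t\le\zeta(x)$, let $I_t(x)=\int_0^tr_\pi(x(s))\,ds$.

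\begin{lemma}
\label{lem:transport}
For every Borel function $\Gamma\ge0$,
\[
  \int_\Omega\rho(x)\int_0^{\zeta(x)}e^{I_t(x)/\nu}\,\Gamma(x(t))\,dt\,dx\le\int_\Omega\rho\,\Gamma .
\]
\end{lemma}

\begin{proof}
Let $D_t(x)>0$ be the Jacobian determinant of $x\mapsto x(t)$. For $t<\zeta(x)$, Liouville's formula and Lemma~\ref{lem:div} give
\[
  \frac d{dt}\log\big(\rho(x(t))D_t(x)\big)=\frac{\dv(\rho F_\pi)}{\rho}(x(t))\ge1+\frac{r_\pi(x(t))}\nu .
\]
Hence $\rho(x)e^{I_t(x)/\nu}\le e^{-t}\rho(x(t))D_t(x)$. For fixed $t$, the flow is an injective $C^1$ map on the open set where it is defined. A change of variables yields
\[
  \int_{\{\zeta>t\}}\rho(x)e^{I_t(x)/\nu}\Gamma(x(t))\,dx\le e^{-t}\int_\Omega\rho\,\Gamma .
\]
Integrate over $t\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Take $\Gamma=r_\pi/\nu$ in Lemma~\ref{lem:transport}. The inner integral equals $e^{I_\zeta/\nu}-1$, so Lemma~\ref{lem:div} gives
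\begin{equation}
  \int_\Omega\rho\,e^{I_\zeta/\nu}\le\int_\Omega(1+r_\pi/\nu)\rho\le4|\Sa| .
  \label{eq:moment}
\end{equation}
It remains to show that $I_\zeta=J_\pi$ almost everywhere, that is, that almost every trajectory ends by entering $\Sa$.

By~\eqref{eq:moment}, $I_\zeta(x)<\infty$ for almost every $x$. For such $x$, we have $\zeta(x)<\infty$ because $q\ge1$, and the action is square integrable on $[0,\zeta(x))$. By Gronwall's inequality, the trajectory is bounded on this interval.

Next, apply Lemma~\ref{lem:transport} to $\Gamma=\one_{B(0,M)}|F_\pi\cdot\nabla\log\rho|$ for $M=1,2,\dots$ The right-hand side is finite, since
\[
  \rho\,F_\pi\cdot\nabla\log\rho=2\psi f\cdot\nabla\psi+4\nu|G^\T\nabla\psi|^2
\]
is bounded on bounded sets. Thus, for almost every $x$, the function $\log\rho(x(t))$ has finite variation on $[0,\zeta(x))$. The trajectory then stays in a bounded set on which $\rho$ is bounded away from zero, and so in a compact subset of $\Omega$. Its lifetime therefore exceeds $\zeta(x)$, and $\zeta(x)$ is its entrance time into $\Sa$. This proves~\eqref{eq:main}. The volume bound follows from Markov's inequality.
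\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:improve}]
Choose a smooth function $0\le\chi\le1$ that vanishes near the compact set and equals one near $\R^d\setminus\Sa$. Then $\Lc(\chi e^{-v/(2\nu)})$ is nonnegative outside $\Sa$ and bounded on $\Sa$. A small positive multiple of $\chi e^{-v/(2\nu)}$ is therefore a certificate. Its policy is the greedy policy of $v$ near $\R^d\setminus\Sa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:matched}]
A nonnegative $C^2$ function satisfies $|\nabla\psi|^2\le\mathrm{const}\cdot\psi$ on bounded sets, by Taylor's formula. Hence $\psi^{1+\alpha}$ is $C^2$, and its first two derivatives vanish where $\psi=0$. Where $\psi>0$, set $c=(q+\nu\kappa)/(2\nu)$. Then
\begin{align*}
  (\nu\Delta_G+f\cdot\nabla)\psi^{1+\alpha}
  &=(1+\alpha)\psi^\alpha\Big[\nu\Delta_G\psi+\hat f\cdot\nabla\psi+\xi\cdot G^\T\nabla\psi+\alpha\nu\frac{|G^\T\nabla\psi|^2}{\psi}\Big]\\
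  &\ge(1+\alpha)\psi^\alpha\Big[\Big(c+\frac{\bar\xi^2}{4\alpha\nu}\Big)\psi-\one_\Sa-\frac{|\xi|^2}{4\alpha\nu}\psi\Big]
  \ge c\,\psi^{1+\alpha}-2\,\one_\Sa .\qedhere
\end{align*}
\end{proof}

\subsection{Policy optimization}

\begin{lemma}
\label{lem:approx}
The set $\Nc$ is open, and $J^*$ is upper semicontinuous on it. Let $P_0$ be admissible with support $\mathcal K$, and let $\eta>0$. There is a continuous function $\bar J$ on $\mathcal K$ with $\E_{P_0}\bar J\le\E_{P_0}J^*+\eta$ and the following property. For every $x_0\in\mathcal K$ there is a smooth control $u$ on some $[0,T]$, $T>0$, whose trajectory $\bar x$ from $x_0$ stays in $\X$, ends in $\Sa$, and has $\int_0^Tr(\bar x,u)\,dt<\bar J(x_0)$.
\end{lemma}

\begin{proof}
Since $\X$ and $\Sa$ are open, a successful control remains successful, at nearly the same cost, when it is mollified and the initial state is moved slightly. This gives the first sentence and shows that smooth controls suffice. A finite upper semicontinuous function on a compact set is a decreasing limit of continuous functions. Let $\bar J$ be a late member of this sequence plus $\eta/2$.
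\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
\emph{The path integral is a certificate.} Let $\Psi(t,x)$ be the expectation of the integrand in~\eqref{eq:path}. We use two standard facts about diffusions with smooth Lipschitz coefficients~\cite[Ch.~2]{krylov80}. First, $\Psi$ is $C^1$ in $t$ and $C^2$ in $x$, may be differentiated in $x$ under the expectation, and solves $\partial_t\Psi=\Lc\Psi$ with $\Psi(0,\cdot)=\varsigma$. Second, any fixed moment of $X_t/(1+|x|)$, and of the first two derivatives of $X_t$ with respect to $x$, grows at most exponentially in $t$. The rate depends only on the order of the moment, the dimensions and the bounds on the coefficients, uniformly in $\nu\le1$.

Since $q\ge1$ and $\nabla q$ grows at most linearly, these facts give, for $j\le2$,
\[
  \|D_x^j\Psi(t,x)\|\le C_\nu(1+|x|^2)(1+t^2)\,e^{At-t/(2\nu)},
\]
where $A\ge1$ does not depend on $\nu$. Set $\nu_0=1/(4A)$. For $\nu\le\nu_0$, the function $\psi^\nu=\int_0^\infty\Psi\,dt$ is then $C^2$ and satisfies $\Lc\psi^\nu=-\varsigma$. Also $0\le\psi^\nu\le2\nu$. So $\psi^\nu$ is a certificate.

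\emph{Part (i).} In Stratonovich form,
\[
  dX=\Big(f+\nu\sum_j(\dv G_j)G_j\Big)dt+\sqrt{2\nu}\sum_jG_j\circ dB_j .
\]
The support theorem~\cite{stroock72} states that $X$ stays, with positive probability, in any uniform neighborhood of a path obtained by replacing the Brownian motion $B$ with a smooth function. Only a bounded neighborhood of the path matters, so the growth of $f$ plays no role. The extra drift lies in the range of $G$. These paths therefore include all trajectories of~\eqref{eq:system} under smooth controls. Hence $\psi^\nu>0$ on $\Nc$, and Theorem~\ref{thm:cert} applies.

\emph{Part (ii).} Take $\bar J$, $x_0$, $u$ and $\bar x$ from Lemma~\ref{lem:approx}. Let $\mathcal E$ be the event $\sup_{t\le T}|X_t-\bar x(t)|\le\varrho$. For small $\varrho$, on $\mathcal E$ we have $\int_0^T\varsigma(X_t)\,dt\ge s_0$ for a constant $s_0>0$, and $\int_0^Tq(X_t)\,dt\le\int_0^Tq(\bar x)\,dt+O(\varrho)$.

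Let $\mathbb Q$ be the measure under which $X$ has the additional drift $G(X)u$. By Girsanov's theorem, its relative entropy with respect to the original measure $\mathbb P$ is $\int_0^T|u|^2dt/(4\nu)$. By the data processing inequality, this entropy is at least $\mathbb Q(\mathcal E)\log(1/\mathbb P(\mathcal E))-\log2$. The value $v^\nu=-2\nu\log\psi^\nu$ therefore satisfies
\[
  v^\nu(x)\le\int_0^Tq(\bar x)\,dt+O(\varrho)+\nu\kappa T+2\nu\log\frac1{s_0}
  +\frac{\frac12\int_0^T|u|^2dt+2\nu\log2}{\mathbb Q(\mathcal E)} .
\]
By the inequalities of Doob and Gronwall, $\mathbb Q(\mathcal E)\to1$ as $\nu\to0$, uniformly for $x$ in a small neighborhood of $x_0$. Choosing $\varrho$, the neighborhood and $\nu$ small, in this order, gives $v^\nu\le\bar J$ near $x_0$. By compactness, $v^\nu\le\bar J$ on $\mathcal K$ for all small $\nu$.

Let $M$ bound the density of $P_0$. Jensen's inequality and~\eqref{eq:main} give $\E_{P_0}J_{\pi^\nu}\le\E_{P_0}\bar J+\nu\log(4M|\Sa|)$. Since $\eta$ was arbitrary and $J_{\pi^\nu}\ge J^*$, the claim follows.
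\end{proof}

\subsection{Gaussian process model}

\begin{lemma}
\label{lem:gp}
With probability at least $1-\delta$, we have $|f-\mu_n|\le\beta_n\sigma_n$ on $\X$ for all $n\ge0$. Moreover, Algorithm~\ref{alg} takes fewer than $n^*$ measurements.
\end{lemma}

\begin{proof}
Let $\mathbf K_n$ be the kernel matrix of the first $n$ measurement points. By~\cite[Theorem~3.11]{abbasi12}, with probability at least $1-\delta/d$ the error in a given coordinate is at most
\[
  \big(B_f+\sigma\sqrt{\log\det(I+\mathbf K_n)+2\log(d/\delta)}\big)\sigma_n(x)
\]
for all $n$ and $x$. A union bound over the coordinates gives the first claim.

Suppose that $n\ge1$ measurements are taken. The sequence $\beta_j$ is nondecreasing, and $s\le\frac32\log(1+s)$ on $[0,1]$. The sampling rule therefore gives
\[
  n\Big(\frac\epsilon{100}\Big)^2<\beta_n^2\sum_{j<n}\sigma_j^2(x_{j+1})
  \le\frac32\beta_n^2\sum_{j<n}\log\big(1+\sigma_j^2(x_{j+1})\big)
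  =\frac32\beta_n^2\log\det(I+\mathbf K_n)\le3\beta_n^2\gamma_n .
\]
This is impossible for $n=n^*$.
\end{proof}

From now on we assume that the confidence bounds of Lemma~\ref{lem:gp} hold.

\subsection{Safe exploration}
\label{sec:explore}

\paragraph{Constants}
By Assumption~\ref{as:reg}, there is a constant $K\ge\bar w+3$, depending only on $d,p,L,\bar u,q$ and $\X$, with the following properties for $z\in\X$, $h,\tau\le1$ and $|u|,|u'|\le\bar u$.
\begin{enumerate}
  \item[(K1)] The oscillations of $F(\cdot,u)$ and $q$ on $B(z,(\bar w+3)h)$ are at most $Kh$.
  \item[(K2)] If $|x-z|\le\tau$ and $|u-u'|\le\tau$, then $|F(x,u')-F(z,u)|+|r(x,u')-r(z,u)|\le K\tau$.
  \item[(K3)] If $|x-x'|\le1$, then $|\dv_x(GG^\T(x)(x-x'))|\le K$.
\end{enumerate}
Set $c_1=1/(100K)$, so that $Kh=\epsilon/100$, and let $t_0=R/(4\bar w)$. Choose $c_2$ so small that, for all $\epsilon\in(0,1]$,
\begin{equation}
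  2K\nu\le\frac{R^2}h,\qquad\nu\kappa\le\frac\epsilon8,\qquad2\nu\Big(2m+\log\frac{2N^2}{t_0}\Big)\le\frac{\epsilon h}2 .
  \label{eq:small}
\end{equation}
This is possible because $R^2/h=c_1\epsilon^3/64$ and $\epsilon h=c_1\epsilon^2$, while $m$ and $\log(2N^2/t_0)$ are $O(1/\epsilon)$. The support of $b_i$ and the set $\nxt(i)$ lie in $B(z,(\bar w+3)h)\subseteq B(z,\epsilon/2)\subseteq\X$.

Write $\phi_z(x)=\phi(1-|x-z|^2/R^2)$. This function takes values in $[0,1]$, vanishes outside $B(z,R)$, and is at least $\phi(3/4)\ge e^{-2m}$ on $B(z,R/2)\supseteq Q_z$.

\begin{lemma}
\label{lem:tube}
For every tube $i=(z,u,z^+)$ we have $b_i\ge t_0e^{-2m}$ on $Q_z$. If $i\in\mathcal D_n$, then
\[
  \Lc b_i\ge\phi_z-\Lambda_i\sum_{z'\in\nxt(i)}\phi_{z'} .
\]
\end{lemma}

\begin{proof}
Let $y=x-z-tw$, $\theta=(1+t/h)^2-|y|^2/R^2$ and $\Psi=e^{\lambda_it}\phi(\theta)$, so that $b_i=\int_0^h\Psi\,dt$. For $x\in Q_z$ and $t\le t_0\le h$ we have $|y|\le\tau+R/4\le R/2$, and hence $\Psi\ge e^{-2m}$. This proves the first claim.

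We now show that $(\partial_t+\Lc)\Psi\ge0$ for $t\in[0,h]$. This is trivial where $\theta\le0$, so assume $\theta>0$. Write $f(x)=w-G(x)u+\xi$. By~\eqref{eq:confirmed} and (K1), $|\xi|\le\epsilon/20+\epsilon/100\le\epsilon/16$. With $\phi$ and its derivatives evaluated at $\theta$,
\begin{align*}
  e^{-\lambda_it}(\partial_t+\Lc)\Psi
  ={}&\phi'\,\big[\partial_t\theta+w\cdot\nabla\theta+\xi\cdot\nabla\theta+\nu\Delta_G\theta\big]\\
  &+\big[\nu\phi''|G^\T\nabla\theta|^2-\phi'\,u\cdot G^\T\nabla\theta\big]
  +\Big(\lambda_i-\frac{q(x)+\nu\kappa}{2\nu}\Big)\phi .
\end{align*}
In the first bracket, $\partial_t\theta+w\cdot\nabla\theta=2(1+t/h)/h$. Since $|y|\le R(1+t/h)$ and $R=\epsilon h/8$,
\[
  |\xi\cdot\nabla\theta|\le\frac\epsilon{16}\cdot\frac{2(1+t/h)}R=\frac{1+t/h}h .
\]
By (K3) and~\eqref{eq:small}, $\nu|\Delta_G\theta|\le2K\nu/R^2\le1/h$. So the first bracket is nonnegative, and $\phi'>0$.

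For the second bracket, $\theta\le4$ gives
\[
  \phi\phi''=\Big(1-\frac{2\theta}m\Big)\phi'^2\ge\Big(1-\frac8m\Big)\phi'^2=\frac{\phi'^2}{1+\epsilon/4}.
\]
Minimizing over the vector $G^\T\nabla\theta$ shows that the bracket is at least $-(1+\epsilon/4)|u|^2\phi/(4\nu)$. By the definition of $\lambda_i$, the whole expression is therefore at least
\[
  \frac{\phi}{2\nu}\Big[\Big(1+\frac\epsilon4\Big)q(z)-q(x)-\nu\kappa\Big]
  \ge\frac\phi{2\nu}\Big[\frac\epsilon4-\frac\epsilon{100}-\frac\epsilon8\Big]\ge0 .
\]

Integrating over $t$ gives $\Lc b_i\ge\Psi(0,\cdot)-\Psi(h,\cdot)$. Here $\Psi(0,\cdot)=\phi_z$ and $\Psi(h,\cdot)\le e^{\lambda_ih}\one_{B(z^+,2R)}$. Every point of $B(z^+,2R)$ lies in a cell $Q_{z'}$ with $z'\in\nxt(i)$, where $e^{2m}\phi_{z'}\ge1$. This proves the second claim.
\end{proof}

\begin{lemma}
\label{lem:polytope}
The polytope $\mathcal P_n$ is compact. For every $a\in\mathcal P_n$, the function $\psi=\sum_ia_ib_i$ is a certificate, and its policy satisfies $\|D\pi\|\le C\epsilon^{-11}(1+v)^4$.
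\end{lemma}

\begin{proof}
Summing~\eqref{eq:lp} over $z$ gives $\sum_i\Lambda_ia_i\le\sum_ia_i+1$. Since $\Lambda_i-1\ge e^{\lambda_ih}$,
\begin{equation}
  \sum_ia_ie^{\lambda_ih}\le1 .
  \label{eq:mass}
\end{equation}
Hence $\mathcal P_n$ is compact, $\psi\le1$ and $v\ge0$. The function $\psi$ is smooth and supported in $\X$. By Lemma~\ref{lem:tube} and~\eqref{eq:lp},
\[
  \Lc\psi\ge\sum_z\Big(\out_z(a)-\sum_{i:\,z\in\nxt(i)}\Lambda_ia_i\Big)\phi_z
  \ge-\frac1N\sum_{z\in\Sa_\tau}\phi_z\ge-\one_\Sa .
\]

For the derivative bound, let $\ell=m/\theta$ where $\theta>0$. There $|\nabla\theta|\le4/R$, $\|D^2\theta\|=2/R^2$ and $m/\theta^2=\ell^2/m\ge1$. For $j=1,2$ it follows that
\[
  \|D_x^j[\phi(\theta)]\|\le18\,(mR)^{-j}\ell^{2j}e^{-\ell}.
\]
The function $\ell^{2j}e^{-\ell}$ decreases for $\ell\ge4$. So for any $\ell_0\ge4$ it is at most $\ell_0^{2j}(e^{-\ell}+e^{-\ell_0})$ for all $\ell>0$. With~\eqref{eq:mass}, this yields
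\[
  \|D^j\psi\|\le18\Big(\frac{\ell_0^2}{mR}\Big)^j(\psi+e^{-\ell_0}).
\]
At a given point of $\Omega$, choose $\ell_0=4+v/(2\nu)$. Then $e^{-\ell_0}\le\psi$, and~\eqref{eq:scales} gives $\ell_0^2/(mR)=O(\epsilon^{-7}(1+v)^2)$. Differentiating $\pi=2\nu G^\T\nabla\psi/\psi$ gives $\|D\pi\|=O(\nu\epsilon^{-14}(1+v)^4)$, as claimed.
\end{proof}

The next lemma shows that the algorithm cannot stop before it has caught up with the baseline.

\begin{lemma}
\label{lem:complete}
Suppose that Algorithm~\ref{alg} stops in round $n$, and let $W$ be an $\epsilon$-robust cost bound. Then every $x\notin\Sa$ with $W(x)<\infty$ lies in $\Omega_n$ and satisfies $v_n(x)\le(1+\epsilon)W(x)+\epsilon$.
\end{lemma}

\begin{proof}
Let $\mathcal Y\subseteq\X_\tau$ be the set of lattice points whose cell meets $\{W<\infty\}$. For $z\in\mathcal Y$, choose $x_z\in Q_z$ such that
\[
  W_z:=W(x_z)\le\min\Big\{W(z),\ \inf_{Q_z}W+\frac\epsilon4\Big\}.
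\]

\emph{One tube for each cell.} Let $z\in\mathcal Y\setminus\Sa_\tau$. Since $B(z,R)\subseteq B(x_z,\epsilon)$, the larger ball is not contained in $\Sa$. So~\eqref{eq:baseline} holds at $x_z$ with some action $u^*$. Choose $u\in\mathcal U_\tau$ within $\tau$ of $u^*$, and a lattice point $z^+$ within $\tau$ of $z+hF(z,u)$. Then $i(z)=(z,u,z^+)$ is a tube with $|w-F(z,u)|\le\epsilon/100$. For $z'\in\nxt(i(z))$, (K2) gives
\[
  |z'-x_z-hF(x_z,u^*)|\le3R+2\tau+Kh\tau\le\epsilon h .
\]
By~\eqref{eq:baseline}, it follows that $z'\in\mathcal Y$ and
\begin{equation}
  W_{z'}\le W(z')\le W_z-h\,r(x_z,u^*)<W_z .
  \label{eq:descent}
\end{equation}

\emph{Weights.} Let $\alpha_z=N^{-1}\exp(-(1+\epsilon)W_z/(2\nu))$ for $z\in\mathcal Y$. By (K2) and $r\ge1$, we have $r(z,u)\le(1+\epsilon/8)\,r(x_z,u^*)$. Together with~\eqref{eq:small} and~\eqref{eq:descent}, this gives
\[
  2\nu\log(N\Lambda_{i(z)})\le\Big(1+\frac\epsilon2\Big)h\,r(x_z,u^*)+\frac{\epsilon h}2\le(1+\epsilon)(W_z-W_{z'}) .
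\]
Equivalently,
\begin{equation}
  \Lambda_{i(z)}\alpha_z\le\alpha_{z'}/N\qquad\text{for all }z'\in\nxt(i(z)).
  \label{eq:weights}
\end{equation}

\emph{Induction.} Order $\mathcal Y\setminus\Sa_\tau$ by increasing $W_z$. We show in this order that $i(z)\in\mathcal D_n$ and $\out_z(a^{(n)})\ge\alpha_z/(2N)$. Assume this for all points before $z$. By~\eqref{eq:descent}, every point of $\nxt(i(z))$ lies in $\Sa_\tau$ or comes before $z$. In particular $z^+\in\mathcal Z_n$, and the stopping rule gives $\beta_n\sigma_n(z^+)\le\epsilon/100$. By (K1),
\[
  |\mu_n(z^+)+G(z^+)u-w|+\beta_n\sigma_n(z^+)
  \le2\beta_n\sigma_n(z^+)+Kh+|F(z,u)-w|\le\frac{4\epsilon}{100},
\]
so $i(z)\in\mathcal D_n$.

Give weight $\alpha_y$ to the tube $i(y)$ for every $y$ up to and including $z$, and weight zero to all other tubes. Consider a lattice point $z'$ at which the left-hand side of~\eqref{eq:lp} is positive. That side has at most $N$ nonzero terms, so by~\eqref{eq:weights} it is at most $\alpha_{z'}$. If $z'\in\Sa_\tau$, then $\alpha_{z'}\le1/N$. Otherwise $z'$ comes before $z$, and $\out_{z'}=\alpha_{z'}$. These weights therefore lie in $\mathcal P_n$. The update in Algorithm~\ref{alg} now gives $\out_z(a^{(n)})\ge\alpha_z/(2N)$, which completes the induction.

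\emph{Conclusion.} Let $x\notin\Sa$ have $W(x)<\infty$, and let $x\in Q_z$. Then $z\in\mathcal Y\setminus\Sa_\tau$. By Lemma~\ref{lem:tube}, $\psi_n(x)\ge t_0e^{-2m}\alpha_z/(2N)$. With~\eqref{eq:small},
\[
  v_n(x)\le(1+\epsilon)W_z+2\nu\Big(2m+\log\frac{2N^2}{t_0}\Big)
  \le(1+\epsilon)\Big(W(x)+\frac\epsilon4\Big)+\frac{\epsilon h}2
  \le(1+\epsilon)W(x)+\epsilon .\qedhere
\]
\end{proof}

\subsection{Safety and optimality of the algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Lemma~\ref{lem:gp} bounds the number of measurements.

(i) The polytopes $\mathcal P_n$ are convex, increase with $n$, and contain zero. Hence $a^{(n)}\in\mathcal P_n$, and Lemma~\ref{lem:polytope} applies. Since $\psi_{n+1}\ge\psi_n/2$, the regions increase. Theorem~\ref{thm:cert} gives the statement about regions of attraction.

(ii) The point $x_{n+1}$ is uniform on a subset of $Q_z$ that has positive volume, because $\sigma_n$ is continuous. By Lemma~\ref{lem:tube}, $Q_z\subseteq\Omega_n\cup\Sa$. The function $\psi_n$ is determined before the draw. Whenever it is a certificate, Theorem~\ref{thm:cert} shows that $x_{n+1}\notin\ROA_{\pi_n}$ has conditional probability zero.

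(iii) On $\Sa$ we have $J_\pi=0$. Outside $\Sa$, combine Lemma~\ref{lem:complete} with Theorem~\ref{thm:cert} for $s=\epsilon$, and note that $\epsilon/\nu=1/(c_2\epsilon^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Take $\bar J$ from Lemma~\ref{lem:approx} with tolerance $\eta/2$. We construct an $\epsilon$-robust cost bound with $W\le\bar J$ on $\mathcal K$.

Fix $x_0\in\mathcal K$, with its control $u$ and trajectory $\bar x$ on $[0,T]$. Let $\bar u\ge\max|u|$ and $l=\lfloor T/h\rfloor$. Set $A_0=B(x_0,\varrho)$ and, for $j<l$,
\[
  A_{j+1}=\big\{x+h\big(F(x,u(jh))+\xi\big):x\in A_j,\ |\xi|\le\epsilon\big\}.
\]
Since $h\le\epsilon$, the discrete Gronwall inequality shows that $A_j$ lies within distance $O(\varrho+\epsilon)$ of $\bar x(jh)$. With $\min\emptyset=\infty$, define
\[
  W(x)=\min_{j:\,x\in A_j}\ \sum_{j'=j}^{l-1}h\sup_{A_{j'}}r(\cdot,u(j'h)).
\]
Let $\varrho$ and $\epsilon$ be small. Then the $\epsilon$-neighborhood of every $A_j$ lies in $\X$, and that of $A_l$ lies in $\Sa$. If the minimum at $x$ is attained at $j<l$, then~\eqref{eq:baseline} holds with the action $u(jh)$. So $W$ is an $\epsilon$-robust cost bound. On $A_0\cap\mathcal K$ we have $W\le\int_0^Tr(\bar x,u)\,dt+O(\varrho+\epsilon)\le\bar J$.

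Finitely many of the balls $A_0$ cover $\mathcal K$, and the minimum of finitely many $\epsilon$-robust cost bounds is again one. This gives the required $W$.

By Lemma~\ref{lem:complete}, the returned certificate has $v\le(1+\epsilon)\bar J+\epsilon$ on $\mathcal K\setminus\Sa$. Let $M$ bound the density of $P_0$. By~\eqref{eq:main} and $J_\pi=0$ on $\Sa$,
\[
  \E_{P_0}\exp\Big(\frac{J_\pi-(1+\epsilon)\bar J-\epsilon}\nu\Big)\le1+4M|\Sa| .
\]
Jensen's inequality gives $\E_{P_0}J_\pi\le(1+\epsilon)\E_{P_0}\bar J+\epsilon+\nu\log(1+4M|\Sa|)$. For small $\epsilon$, this is at most $\E_{P_0}J^*+\eta$. Since it is finite, $P_0(\ROA_\pi)=1$.
\end{proof}

\subsection{Inverted pendulum}

\begin{proof}[Proof of Theorem~\ref{thm:pend}]
\emph{Lower bound.} Since $\mathcal K\subseteq\ROA_\pi\setminus\Sa$, the closed loop has no equilibrium in $\mathcal K$. By continuity, $\dot\omega$ has one strict sign on the segment $\mathcal K\cap\{\omega=0\}$. So $\omega$ vanishes at most once while a trajectory remains in $\mathcal K$.

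Start at $x\in\mathcal K$ with $E(x)<1$. The trajectory has to leave $\mathcal K$ in order to enter $\Sa$. Hence there is a first time $t_1$ at which $E=1$, and the trajectory is in $\mathcal K$ until then. On $[0,t_1]$ the angle changes direction at most once and $|\omega|\le\sqrt2$. Therefore $\int_0^{t_1}\omega^2dt\le2\sqrt2\,\uppi<9$. Since $\dot E=g\omega u$, the Cauchy--Schwarz inequality gives
\[
  (1-E(x))^2\le9g^2\int_0^{t_1}u^2dt\le18g^2J_\pi(x).
\]

\emph{Upper bound.} Let $x\in\mathcal K\setminus\{0\}$. Apply the torque $gu=\alpha\omega$, where $0<8\uppi\alpha<1-\cos\frac12$. The trajectory does not depend on $g$, and $\dot E=\alpha\omega^2$. While $E<2$, we have $|\vartheta|<\uppi$ and $|\omega|\le2$. The only equilibrium in this range has $E=0$. By LaSalle's invariance principle, $E$ therefore eventually exceeds every level below $2$.

While $E<2$, the energy grows by at most $4\uppi\alpha$ on any time interval without a zero of $\omega$. So $\omega$ has at least two consecutive zeros while $E\in(1+\cos\frac12,2)$. At such a zero $\dot\omega=-\sin\vartheta\neq0$, so the two zeros have angles of opposite sign. The one with $\vartheta>0$ has $\uppi-\frac12<\vartheta<\uppi$ and lies in $\Sa$. If $T$ is its time, then
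\[
  g^2J^*(x)\le g^2T+\frac12\int_0^T\alpha^2\omega^2dt\le g^2T+\alpha .
\]
Letting $g\to0$ and then $\alpha\to0$ shows that $g^2J^*(x)\to0$.

Finally, $g^2J^*$ is the infimum of $g^2T+\frac12\int(gu)^2dt$ over a set of torque signals that does not depend on $g$. It is therefore bounded by its value at $g=1$. That function is bounded on $\mathcal K$ by Lemma~\ref{lem:approx}, since the explicit policy in Sec.~\ref{sec:practical} shows that $\mathcal K\subseteq\Nc$. Dominated convergence gives $g^2\,\E_{P_0}J^*\to0$.
\end{proof}

\end{document}
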